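\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\KK}{{\mathcal K}}

\begin{document}

\title{Beyond fidelity: two classifications of sub-martingales for discrete-time quantum filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fidelity between a monitored quantum state $\rho$ and its estimate $\hat\rho$ is a sub-martingale for every discrete-time quantum filter. Within two classes containing fidelity, we find all the functions that have this property in every finite dimension. The first class consists of the continuous symmetric functions of the singular values of $\sqrt\rho\sqrt{\hat\rho}$. When each outcome has a single Kraus operator, the criterion is a convexity condition, satisfied by the square of every unitarily invariant norm. The second class, on pairs of states with equal supports, consists of the continuous strictly monotone functions of any divergence that is additive under tensor products and contracted by Kraus maps. Here the criterion is expressed through three numbers, read from the decomposition of the divergence into R\'enyi divergences.
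\end{abstract}

\section{Introduction}

A quantum filter~\cite{belavkin} updates an estimate $\hat\rho_k$ of a monitored state $\rho_k$ from the measurement record. Rouchon~\cite{rouchon} proved that the fidelity $F(\rho_k,\hat\rho_k)$ is a sub-martingale, for any Kraus map and any grouping of its Kraus operators into outcomes. This was extended to continuous time in~\cite{amr,apr}. Later work addresses the convergence of fidelity to one. It holds under a purification assumption~\cite{abp}, with an exponential rate~\cite{bagg}, and it is characterized for irreducible imperfect measurements in~\cite{abbp}. These convergence results need assumptions on the model, whereas the theorem of~\cite{rouchon} needs none. We ask which other functions of $(\rho_k,\hat\rho_k)$ are monotone on average for all models.

Some examples are known. The product $\tr{\rho_k\hat\rho_k}$ is a sub-martingale when each outcome has one Kraus operator~\cite{mdr}. Relative entropy decreases on average, for classical filters~\cite{coc,ktm} and under quantum measurements~\cite{vp}. Hilbert's projective metric never increases~\cite{rkw}. For a single R\'enyi divergence, H\"older's inequality gives an average monotonicity that has been used in coherence theory~\cite{zy}, and R\'enyi divergences between classical Bayesian posteriors are studied in~\cite{zanardo}. We know of no earlier necessary and sufficient condition for either of the two classes treated here.

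Fidelity can be viewed in two ways, and each gives a class. First, $F$ is the squared sum of the singular values of $\sqrt\rho\sqrt{\hat\rho}$. Theorem~\ref{thm:standard} determines which continuous symmetric functions of these singular values are sub-martingales. When each outcome has one Kraus operator, the square of every unitarily invariant norm qualifies. Theorem~1 of~\cite{rouchon} is the case of the trace norm, and the result of~\cite{mdr} is the case of the Frobenius norm.

Second, $-\log F$ is additive under tensor products and contracted by Kraus maps. Let $D$ be any non-zero real function with these two properties, defined on pairs of states with equal supports, and let $\phi$ be continuous and strictly increasing. Our main result, theorem~\ref{thm:main}, decides whether $\phi(D)$ is a super-martingale for all filters in all finite dimensions. For a given $D$, either no $\phi$ works, or every $\phi$ works, or those that work are the concave functions of one explicit exponential or linear function. For $D=-\log F$, this extremal function is $1-F$. The criterion yields sub-martingales that combine several R\'enyi orders. It also shows that the obstruction can be specifically quantum: the geometric mean of $F$ and $\operatorname{Tr}^2(\sqrt\rho\sqrt{\hat\rho})$ equals $F$ on commuting states, yet it is not a sub-martingale.

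Section~\ref{sec:kraus} fixes the notation and recalls the known decomposition of additive divergences. Section~\ref{sec:standard} proves theorem~\ref{thm:standard} and section~\ref{sec:coarse} proves theorem~\ref{thm:main}. Section~\ref{sec:conclusion} discusses feedback, unequal supports and the scope of the results.

\section{Kraus maps, quantum filters and divergences}\label{sec:kraus}

Consider finitely many matrices $M_\mu\in\CC^{n'\times n}$ with $\sum_\mu M_\mu^\dag M_\mu=I$, and a partition of the indices into sets $\mathcal P_\nu$. Put $\KK_\nu(\rho)=\sum_{\mu\in\mathcal P_\nu}M_\mu\rho M_\mu^\dag$, so that $\sum_\nu\KK_\nu$ is a Kraus map. If $(\rho_k,\hat\rho_k)$ equals $x=(\rho,\sigma)$, then $(\rho_{k+1},\hat\rho_{k+1})$ equals
\begin{equation}\label{eq:filter}
x_\nu=\left(\frac{\KK_\nu(\rho)}{p_\nu},\frac{\KK_\nu(\sigma)}{q_\nu}\right)
\quad\text{with probability }p_\nu,
\end{equation}
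where $p_\nu=\tr{\KK_\nu(\rho)}$ and $q_\nu=\tr{\KK_\nu(\sigma)}$. If $q_\nu=0<p_\nu$, the estimate restarts from an arbitrary density matrix. We use the following terms.
\begin{itemize}
\item The filter is \emph{standard} if each $\mathcal P_\nu$ is a singleton.
\item A pair of density matrices is \emph{regular} if the two supports coincide. If $x$ is regular, then $p_\nu>0$ exactly when $q_\nu>0$, and the corresponding $x_\nu$ are regular.
\item A function $G$, defined on all pairs or on all regular pairs, is a \emph{universal sub-martingale} if
\begin{equation}\label{eq:sub}
\sum_\nu p_\nu\,G(x_\nu)\ \ge\ G(x)
\end{equation}
for all finite dimensions, all filters and all $x$ in its domain. Then $-G$ is a \emph{universal super-martingale}.
\end{itemize}
By~\cite{rouchon}, $F(\rho,\sigma)=\left(\operatorname{Tr}|\sqrt\rho\sqrt\sigma|\right)^2$ is a universal sub-martingale. Rectangular Kraus operators are only a convenience. All our functions are invariant under isometric embeddings, so one can work on $\CC^n\oplus\CC^{n'}$, with the projector onto $\CC^{n'}$ as an extra Kraus operator.

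We call \emph{divergence} a real function $D$ on the regular pairs of all dimensions such that
\[
D(\rho\otimes\rho',\sigma\otimes\sigma')=D(\rho,\sigma)+D(\rho',\sigma'),
\qquad D(\KK(\rho),\KK(\sigma))\le D(\rho,\sigma)
\]
for every Kraus map $\KK$. No continuity is assumed. It follows that $D(\rho,\rho)=0$ and $D\ge0$.

Given regular pairs $x_j=(\rho_j,\sigma_j)$ and probability vectors $p,q$ with positive entries, write
\[
[p,q;x_j]=\Big(\bigoplus_j p_j\rho_j,\ \bigoplus_j q_j\sigma_j\Big).
\]
For $\alpha\in\RR$, put $\kappa=\kappa(\alpha)=|\alpha-\frac12|-\frac12$. This number is negative exactly when $0<\alpha<1$. For $\alpha\ne0,1$ and a real vector $d$, define
\[
\Gamma_\alpha(p,q,d)=\frac1\kappa\log\sum_j p_j^\alpha q_j^{1-\alpha}e^{\kappa d_j}.
\]
We have $\Gamma_{1-\alpha}(p,q,d)=\Gamma_\alpha(q,p,d)$. For $\alpha\ge\frac12$, $\Gamma_\alpha$ is the logarithm of the power mean of order $\kappa$ of the numbers $e^{d_j}p_j/q_j$, with weights $p_j$. Hence $\Gamma$ extends to $\alpha\in[-\infty,\infty]$, jointly continuously in $(\alpha,d)$, with
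\[
\Gamma_1=\sum_jp_j\Big(d_j+\log\frac{p_j}{q_j}\Big),\qquad
\Gamma_\infty=\max_j\Big(d_j+\log\frac{p_j}{q_j}\Big).
\]
A \emph{R\'enyi divergence} is a divergence $\xi$, together with an order $\alpha\in[-\infty,\infty]$, such that
\begin{equation}\label{eq:rule}
\xi\big([p,q;x_j]\big)=\Gamma_\alpha\big(p,q,(\xi(x_j))_j\big)
\end{equation}
for all $p$, $q$ and $x_j$. Exchanging the two states changes the order into $1-\alpha$. The functions $-\log F$ and $-2\log\tr{\sqrt\rho\sqrt\sigma}$ have order $\frac12$. The sandwiched divergence $\widetilde D_\alpha(\rho\|\sigma)$, $\frac12\le\alpha\le\infty$, has order $\alpha$, and $\widetilde D_1$ is the relative entropy (see~\cite{tomamichel}).

Let $\Xi$ be the set of all R\'enyi divergences. We give it the weakest topology that makes the order and all evaluations $\xi\mapsto\xi(x)$ continuous.

\begin{lem}\label{lem:rep}
The space $\Xi$ is compact. For every divergence $D$ there is a finite positive Radon measure $\lambda$ on $\Xi$ such that $D(x)=\int\xi(x)\,d\lambda(\xi)$ for all regular pairs $x$.
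\end{lem}

Up to normalization, this is a theorem of Haapasalo~\cite{haapasalo}. The classical case is due to Mu, Pomatto, Strack and Tamuz~\cite{mpst}. Since we need the precise form~\eqref{eq:rule}, we recall how the lemma follows from a theorem of Fritz, along the lines of~\cite{haapasalo,ffht}.

\begin{proof}
Let $\mathcal S$ be the set of pairs of positive semi-definite matrices with equal supports, up to isometric embedding. Write $x\succeq y$ if a Kraus map sends $x$ to $y$. With $\oplus$ and $\otimes$, this is a preordered semiring in which sums and products of non-zero elements are non-zero. The pair of traces $t(x)=(t_1(x),t_2(x))$ is a homomorphism onto $\RR_{>0}^2\cup\{0\}$ with trivial kernel. It is constant along $\succeq$, and $x\succeq t(x)$.

Let $u=(\diag(\frac23,\frac13),\diag(\frac13,\frac23))$. For all small $\epsilon$, a given regular pair $x$ can be written as $((1-\epsilon)\rho'+\epsilon\sigma',\,\epsilon\rho'+(1-\epsilon)\sigma')$ with density matrices $\rho',\sigma'$. A majority vote followed by a preparation thus gives $u^{\otimes\ell}\succeq x\succeq(1,1)$ for some $\ell$. Consequently $v=u\otimes x$ is \emph{power universal} for every regular pair $x$: we have $v\succeq(1,1)$, and $y\succeq y'\neq0$ implies $y'\otimes v^{\otimes\ell}\succeq y$ for some $\ell$.

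These are the hypotheses of \cite[theorem~8.6]{fritz}, also stated as \cite[theorem~8]{ffht}. Its conclusion is as follows. Let $v,y$ be regular pairs with $v$ power universal. Then $v^{\otimes\ell}\succeq y^{\otimes\ell}$ for large $\ell$, provided each of the following maps satisfies strictly the inequality that $v\succeq y$ would impose on it:
\begin{itemize}
\item[(a)] the increasing or decreasing homomorphisms $\Phi$ from $\mathcal S$ to $(\RR_+,+,\times)$ or to $(\RR_+,\max,\times)$ that have trivial kernel and are not constant along $\succeq$;
\item[(b)] the increasing additive maps $\partial:\mathcal S\to\RR$ with $\partial(u)=1$ that satisfy the rule $\partial(x\otimes x')=\partial(x)t_i(x')+t_i(x)\partial(x')$, for $i=1$ or for $i=2$.
\end{itemize}
We check that each of these maps comes from an element of $\Xi$.

In case (a), $\Phi(u)\ne1$, since otherwise $\Phi$ would equal $1$ on regular pairs and would depend only on the traces. The pairs $(c,c)\oplus(c',c')$ and $(c+c',c+c')$ dominate each other. Hence $\Phi(c,c)=c$ for the ordinary sum, and $\Phi(c,c)=1$ for the maximum. The function $c\mapsto\Phi(c,1)$ is multiplicative. It is bounded near $1$, because there $u\succeq(\frac c2,\frac12)\oplus(1-\frac c2,\frac12)\succeq(1,1)$. So it is a power $c^\gamma$. For the ordinary sum, $\log\Phi(u)$ has the sign of $\kappa(\gamma)$, and $\log\Phi/\kappa(\gamma)$ is a R\'enyi divergence of order $\gamma$. For the maximum, $\Phi(u)=2^{|\gamma|}$, and $\log\Phi/|\gamma|$ is a R\'enyi divergence of order $\pm\infty$.

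In case (b), take $i=1$, the other case being symmetric. Subtracting $\partial(t_1(x),t_1(x))$ from $\partial(x)$ preserves (b) and the values on regular pairs, so we may assume $\partial(c,c)=0$. Then $\partial(c,c')=c\,g(c'/c)$, where $g(c)=\partial(1,c)$ satisfies $g(cc')=g(c)+g(c')$. Monotonicity under the merging of two scalar blocks makes $g$ convex. Thus $g=-\gamma\log$, with $\gamma>0$ because $\partial(u)=1$. It follows that $\partial/\gamma$ is a R\'enyi divergence of order $1$.

For $\xi\in\Xi$ we have $0<\xi(u)\le\log2$, so $0\le\xi(x)\le\ell\log2$ when $u^{\otimes\ell}\succeq x$. Tychonoff's theorem and the continuity of $\Gamma$ give compactness.

Suppose $\xi(x)\ge\xi(y)$ for all $\xi\in\Xi$. Fritz's theorem applies to $u\otimes x^{\otimes j}$ and $y^{\otimes j}$. It gives $D(u)+jD(x)\ge jD(y)$ for all $j$, hence $D(x)\ge D(y)$. Sending the function $\xi\mapsto\xi(x)-\xi(y)$ to $D(x)-D(y)$ therefore defines a positive additive map on a subgroup of $C(\Xi)$ that contains a strictly positive function. By the Hahn--Banach theorem over $\mathbb Q$, it extends to a positive $\mathbb Q$-linear form on $C(\Xi)$. Positivity makes this form continuous and $\RR$-linear, and the Riesz representation theorem provides $\lambda$.
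\end{proof}

\section{The standard case}\label{sec:standard}

In this section the supports are arbitrary. Let $\mathcal B$ be the set of finitely supported real sequences $y$ with $\|y\|_1\le1$. Let $\sv(\rho,\sigma)\in\mathcal B$ list the singular values of $\sqrt\rho\sqrt\sigma$ in decreasing order, so that $F=\|\sv\|_1^2$. Partial sums of these numbers were studied in~\cite{uhlmann,rastegin}.

\begin{thm}\label{thm:standard}
Let $f:\mathcal B\to\RR$ be invariant under permutations and sign changes of the entries, and continuous on each $\mathcal B\cap\RR^r$. Put $G=f(\sv)$.
\begin{enumerate}
\item Inequality~\eqref{eq:sub} holds for all pairs and all standard filters, in all dimensions, if and only if $\Psi(q,y)=f(y/\sqrt q)$ is jointly convex on $\{q>0,\ \|y\|_1^2\le q\}$.
\item $G$ is a universal sub-martingale if and only if $G=g(F)$ with $g$ convex and non-decreasing.
\end{enumerate}
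In particular, $\|\sqrt{\rho_k}\sqrt{\hat\rho_k}\|^2$ is a sub-martingale for every standard filter and every unitarily invariant norm.
\end{thm}

A standard measurement splits $\sqrt\rho\sqrt\sigma$ into a sum of matrices, one for each outcome, and Ky Fan's inequalities apply to this sum. The same idea is used for a single state in~\cite{nielsen,fj}. For the converse, we realize an arbitrary convex combination by a projective measurement.

\begin{proof}
If $\rho=UU^\dag$ and $\sigma=VV^\dag$, then $\sv(\rho,\sigma)$ lists the singular values of $U^\dag V$. Indeed $U^\dag VV^\dag U$ and $\rho\sigma$ have the same non-zero eigenvalues.

Assume that $\Psi$ is convex. Then $f=\Psi(1,\cdot)$ is convex and invariant under signed permutations. It is therefore non-decreasing for weak majorization of non-negative vectors \cite[chapter~II]{bhatia}. For $p_\mu>0$, the singular values of $X_\mu=\sqrt\rho M_\mu^\dag M_\mu\sqrt\sigma$ are $y_\mu=\sqrt{p_\mu q_\mu}\,\sv(x_\mu)$. This remains true if $q_\mu=0$. For $p_\mu=0$ we have $X_\mu=0$, and we omit these indices. Since $\sum X_\mu=\sqrt\rho\sqrt\sigma$, Ky Fan's inequalities show that $\sum y_\mu$ weakly majorizes $\sv(x)$. For $\epsilon>0$, using $\sum q_\mu\le1$, we get
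\[
\sum_\mu p_\mu G(x_\mu)\ge\sum_\mu p_\mu\Psi\Big(\frac{q_\mu}{p_\mu}+\epsilon,\frac{y_\mu}{p_\mu}\Big)
\ge\Psi\Big(\epsilon+\sum_\mu q_\mu,\sum_\mu y_\mu\Big)
\ge f\Big(\frac{\sv(x)}{\sqrt{1+\epsilon}}\Big).
\]
Letting $\epsilon\to0$ gives~\eqref{eq:sub}.

For the converse, note that each $v\in\mathcal B\cap\RR^r$ satisfies $\diag(v)=U^\dag V$ for some $2r\times r$ matrices $U,V$ of Frobenius norm one. To see this, choose a probability vector $\omega$ with $\omega_j\ge|v_j|$. In the $j$-th summand of $\RR^2\oplus\dots\oplus\RR^2$, choose two vectors of squared length $\omega_j$ with inner product $v_j$, and use them as the $j$-th columns.

Take two points $(c_i,y_i)$ in the domain of $\Psi$ and positive weights with $p_1+p_2=1$. Since $\Psi(\theta^2c,\theta y)=\Psi(c,y)$ for $\theta>0$, we may assume $p_1c_1+p_2c_2=1$. Choose $U_i,V_i$ as above for $v=y_i/\sqrt{c_i}$, and set
\[
U=\begin{pmatrix}\sqrt{p_1}\,U_1\\ \sqrt{p_2}\,U_2\end{pmatrix},\qquad
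V=\begin{pmatrix}\sqrt{p_1c_1}\,V_1\\ \sqrt{p_2c_2}\,V_2\end{pmatrix}.
\]
Then $UU^\dag$ and $VV^\dag$ are density matrices, and $U^\dag V=\diag(p_1y_1+p_2y_2)$. With the two block projectors as Kraus operators, \eqref{eq:sub} reads $\sum p_i\Psi(c_i,y_i)\ge\Psi(1,\sum p_iy_i)$. This proves item~1.

Now let $G$ be a universal sub-martingale. Tensoring both states with the same density matrix is a filter step with a single outcome, and so is the partial trace that undoes it. Thus $f(v\otimes\omega)=f(v)$ for every probability vector $\omega$. If $v,v'\in\mathcal B$ are non-negative with the same sum $c>0$, then $f(v)=f(v\otimes v'/c)=f(v')$. Hence $G=g(F)$ for a continuous $g$. By item~1, $g(c)=\Psi(c,(c,0,\dots))$ is convex, and it is non-decreasing because $f$ is. The converse in item~2 follows from \cite[theorem~2]{rouchon}, or from~\eqref{eq:holder} below, and Jensen's inequality.

Finally, a unitarily invariant norm on $n\times n$ matrices is a symmetric norm of the singular values. It extends to a symmetric norm on finitely supported sequences by keeping the $n$ entries of largest modulus. The function $\|y\|^2/q$ is jointly convex, so item~1 applies.
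\end{proof}

\section{The coarse-grained case}\label{sec:coarse}

By item~2 of theorem~\ref{thm:standard}, singular values give only functions of $F$ once Kraus operators are grouped. We turn to functions of a divergence. All pairs in this section are regular.

Define
\[
A(\alpha)=\begin{cases}
1&\text{if }-\infty\le\alpha\le\frac12,\\
\alpha/(1-\alpha)&\text{if }\frac12<\alpha<\infty,\ \alpha\ne1,\\
-\infty&\text{if }\alpha=1,\\
-1&\text{if }\alpha=\infty,
\end{cases}
\qquad B(\alpha)=A(1-\alpha).
\]
For finite $\alpha\ne0,1$ we have $A=-\alpha/\kappa$ and $B=-(1-\alpha)/\kappa$.

Let $\lambda$ represent a divergence as in lemma~\ref{lem:rep}. Let $N$ be the number of points of the support of $\lambda$ whose order lies in the open interval $(0,1)$. Distinct divergences of the same order count separately. When $N\le1$, the numbers
\[
a=\int A(\alpha)\,d\lambda,\qquad b=\int B(\alpha)\,d\lambda
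\]
are well defined in $[-\infty,\infty)$. We call $\lambda$ \emph{admissible} in the following three cases:
\begin{itemize}
\item[(I)] $N=0$ and $b\ge0$;
\item[(II)] $N=1$, $b\ge0$ and $a>0$;
\item[(III)] $N=0$, $b<0$ and $a>0$.
\end{itemize}
In case (I) we have $a\le0$, because $A+B\le0$ outside $(0,1)$. For $t\ge0$, put $e_a(t)=a(1-e^{-t/a})$ if $a$ is finite and non-zero, and $e_{-\infty}(t)=t$. These functions are strictly increasing.

\begin{thm}\label{thm:main}
Let $D$ be a non-zero divergence on regular pairs, and let $\lambda$ be any measure representing it. Let $\phi:[0,\infty)\to\RR$ be continuous and strictly increasing. Then $\phi(D)$ is a universal super-martingale if and only if both of the following hold:
\begin{enumerate}
\item $\lambda$ is admissible;
\item either $a=0$, or $\phi\circ e_a^{-1}$ is concave.
\end{enumerate}
\end{thm}

For $D=-\log F$ we have $N=a=b=1$ and $e_a(D)=1-F$. More generally, in cases (II) and (III) the theorem gives
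\[
\sum_\nu p_\nu\,e^{-D(x_\nu)/a}\ \ge\ e^{-D(x)/a},
\]
and $1/a$ cannot be replaced by a smaller positive number.

For sufficiency, we express the increments of each R\'enyi divergence through relative entropies of outcome distributions, and integrate against $\lambda$. For necessity, we expand to second order the effect of a weak two-outcome measurement on a block-diagonal pair. This gives a quadratic inequality for test functions. Test functions localized near single points of $\Xi$, or near the orders $0$ and $1$, then detect $N$, $b$ and $a$.

\begin{proof}[Proof of sufficiency]
Consider one step~\eqref{eq:filter} and discard the outcomes of probability zero. The pair $y=[p,q;x_\nu]$ is the image of $x$ under the Kraus map $\bigoplus_\nu\KK_\nu$, so $D(y)\le D(x)$. Put
\[
\Delta^\xi_\nu=\xi(x_\nu)-\xi(y),\qquad \Delta_\nu=\int\Delta_\nu^\xi\,d\lambda=D(x_\nu)-D(y).
\]
For a probability vector $r$, write $H(r|p)=\sum r_\nu\log(r_\nu/p_\nu)$.

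If $\xi$ has finite order $\alpha\ne0,1$, then $\pi^\xi_\nu=p_\nu^\alpha q_\nu^{1-\alpha}e^{\kappa\Delta_\nu^\xi}$ is a probability vector by~\eqref{eq:rule}. Taking logarithms and averaging against $r$ gives
\[
\sum_\nu r_\nu\Delta^\xi_\nu=-A(\alpha)H(r|p)-B(\alpha)H(r|q)-\frac1\kappa H(r|\pi^\xi).
\]
Therefore
\begin{equation}\label{eq:gibbs}
\sum_\nu r_\nu\Delta^\xi_\nu\le-A(\alpha)H(r|p)-B(\alpha)H(r|q)
\end{equation}
holds for every $r$ if $\kappa>0$, and for $r=\pi^\xi$ if $\kappa<0$.

With the convention $\infty\cdot0=0$, \eqref{eq:gibbs} also holds for every $r$ at the four remaining orders. At $\alpha=1$ it is an equality if $r=p$, and its right side is $+\infty$ otherwise. At $\alpha=\infty$ it follows from $\Delta_\nu^\xi\le\log(q_\nu/p_\nu)$. The orders $0$ and $-\infty$ are symmetric to these.

In case (I), let $r$ be arbitrary. In case (II), let $r=\pi^{\xi_0}$, where $\xi_0$ is the point counted by $N$. In case (III), let $r=q$. In each case \eqref{eq:gibbs} holds $\lambda$-almost everywhere and $bH(r|q)\ge0$. Integration gives
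\begin{equation}\label{eq:mean}
\sum_\nu r_\nu\Delta_\nu\le-aH(r|p).
\end{equation}

If $a=0$, we are in case (I). Point masses $r$ give $\Delta_\nu\le0$ for all $\nu$, so every increasing $\phi$ works. If $a=-\infty$, the choice $r=p$ gives $\sum p_\nu\Delta_\nu\le0$. For finite $a\neq0$, Jensen's inequality gives
\[
\log\sum_\nu p_\nu e^{-\Delta_\nu/a}\ \ge\ -\frac1a\sum_\nu r_\nu\Delta_\nu-H(r|p),
\]
with equality when $r_\nu\propto p_\nu e^{-\Delta_\nu/a}$. If $a>0$, the right side is non-negative by~\eqref{eq:mean}. If $a<0$, we are in case (I) and may choose the $r$ that gives equality. The right side is then non-positive by~\eqref{eq:mean}.

For every $a\ne0$ we have thus obtained $\sum p_\nu e_a(D(x_\nu))\le e_a(D(y))\le e_a(D(x))$. Applying Jensen's inequality to the concave increasing function $\phi\circ e_a^{-1}$ completes the argument.
\end{proof}

\begin{proof}[Proof of necessity]
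Assume that $\phi(D)$ is a universal super-martingale.

\medskip\noindent\emph{Step 1: reduction to smooth $\phi$.}
On the pairs $(\diag(1-\tau,\tau),\diag(\tau,1-\tau))$ with $\frac13\le\tau\le\frac12$, the function $D$ is continuous by dominated convergence. It vanishes at $\tau=\frac12$, and it is positive at $\tau=\frac13$ because $\lambda\ne0$. Taking tensor powers, we see that $D$ takes every value $v\ge0$. Attaching an unmeasured system with divergence $v$ shows that $\phi(D+v)$ is a universal super-martingale.

We may therefore replace $\phi$ by $t\mapsto\int\phi(t+v)\theta(v)\,dv$, where $\theta$ is a smooth probability density with compact support in $(0,\infty)$. This function is smooth, has positive derivative, and tends to $\phi$ as the support of $\theta$ shrinks to $0$. Concavity passes to the limit, so we may assume that $\phi$ is smooth with $\phi'>0$.

Put $s(t)=-\phi''(t)/\phi'(t)$. Since $e_a'(t)=e^{-t/a}$, we must prove that $\lambda$ is admissible and that, if $a\ne0$, then $s(t)\ge1/a$ for all $t>0$. Here $1/(-\infty)=0$.

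\medskip\noindent\emph{Step 2: weak measurements.}
Fix a pair $z=[p,q;z_j]$ with $J$ blocks, and let $\Sigma$ be the simplex of probability vectors in $\RR^J$. For $\xi$ of finite order, put
\[
\pi_j^\xi=p_j^\alpha q_j^{1-\alpha}e^{\kappa(\xi(z_j)-\xi(z))}.
\]
This point of $\Sigma$ depends continuously on $\xi$. For $h\in C^1(\Sigma)$ and finite $\alpha\ne0,1$, define
\[
L_\xi h=\frac{h(\pi^\xi)-\alpha h(p)-(1-\alpha)h(q)}{\kappa}.
\]
For $\alpha\ge\frac12$ we have $\pi_j^\xi=p_je^{\kappa c_j}$, where $c_j=\xi(z_j)-\xi(z)+\log(p_j/q_j)$ is bounded on $\Xi$, and
\[
L_\xi h=\frac{h(\pi^\xi)-h(p)}\kappa+h(q)-h(p).
\]
At $\alpha=1$ we interpret the quotient as the derivative of $h$ at $p$ along $(p_jc_j)_j$, and at $\alpha=\infty$ as $0$. The orders $0$ and $-\infty$ are treated in the same way, with $p$ and $q$ exchanged. These formulas give $|L_\xi h|\le C\|h\|_{C^1}$ with $C$ independent of $\xi$. Hence $Lh=\int L_\xi h\,d\lambda$ is a continuous linear form on $C^1(\Sigma)$.

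Let $h$ be a polynomial of degree at most $\ell$, where $\ell\geq1$, with $h(p)=0$. Multiplying its monomials by powers of $\sum\pi_j$, we can write on $\Sigma$
\[
h(\pi)=\sum_{w\in\{1,\dots,J\}^\ell}\gamma_w\pi_w,\qquad\pi_w=\pi_{w_1}\cdots\pi_{w_\ell}.
\]
The pair $z^{\otimes\ell}$ has blocks $z_{w_1}\otimes\dots\otimes z_{w_\ell}$ with weights $p_w$ and $q_w$. Let $P_w$ be the block projectors. For small $\epsilon$, consider the standard filter with Kraus operators
\[
M_\pm=\sum_w\sqrt{\tfrac12(1\pm\epsilon\gamma_w)}\;P_w .
\]
Both outcomes have probability $\frac12$. The resulting pairs $z_\pm$ have the same blocks, with weights $p_w(1\pm\epsilon\gamma_w)$ and $q_w(1\pm\epsilon\gamma_w)/(1\pm\epsilon h(q))$. Rule~\eqref{eq:rule} gives
\[
\xi(z_\pm)=\ell\,\xi(z)+L_\xi\log(1\pm\epsilon h).
\]
For finite $\alpha\ne0,1$ this is a direct substitution. It is an identity for $\Gamma_\alpha$, valid for arbitrary numbers $d_j$ in place of $\xi(z_j)$. The four other orders follow by letting $\alpha$ vary with $d$ fixed.

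Integrating, and expanding the logarithm in $C^1(\Sigma)$, we obtain
\[
D(z_\pm)=\ell D(z)\pm\epsilon Lh-\tfrac12\epsilon^2L(h^2)+O(\epsilon^3).
\]
For $t>0$ with $t\ge\ell D(z)$, write the super-martingale inequality for $\phi(D+t-\ell D(z))$. Its term of order $\epsilon^2$ yields
\begin{equation}\label{eq:quad}
L(h^2)+s(t)\,(Lh)^2\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: $N\le1$.}
By~\eqref{eq:quad}, every polynomial $h$ satisfies
\begin{equation}\label{eq:cond}
h(p)=0\ \text{ and }\ Lh=0\quad\Longrightarrow\quad L(h^2)\ge0 .
\end{equation}
Polynomials are dense in $C^1(\Sigma)$, and a dense subspace meets a closed subspace of finite codimension in a dense subset of it. So \eqref{eq:cond} holds for all $h\in C^1(\Sigma)$.

Suppose that the support of $\lambda$ contains distinct points $\xi_1,\xi_2$ with orders in $(0,1)$. Take $J=3$, $z_1=z_2=(1,1)$, $p\propto(e,1,1)$ and $q$ uniform. If the two orders coincide, choose $z_3$ with $\xi_1(z_3)\ne\xi_2(z_3)$. Otherwise choose any $z_3$. Then
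\[
\pi^\xi\propto\big(e^\alpha,\,1,\,e^{\kappa\xi(z_3)}\big).
\]
The relatively open set $O=\{\pi\in\Sigma:\pi_2<\pi_1<e\pi_2\}$ contains $\pi^\xi$ exactly when $0<\alpha<1$. It contains neither $p$ nor $q$. Moreover $\pi^{\xi_1}\ne\pi^{\xi_2}$.

Choose smooth functions $h_1,h_2$ with disjoint compact supports in $O$ and $h_i(\pi^{\xi_i})\ne0$. Since $\xi_i$ is in the support of $\lambda$,
\[
L(h_i^2)=\int_{\{0<\alpha<1\}}\frac{h_i(\pi^\xi)^2}\kappa\,d\lambda<0 .
\]
Some non-trivial linear combination $h$ of $h_1$ and $h_2$ has $Lh=0$. It also has $h(p)=0$ and $L(h^2)<0$, which contradicts~\eqref{eq:cond}.

Hence $N\le1$. The restriction of $\lambda$ to $\{0<\alpha<1\}$ is either zero or a point mass at some $\xi_0$, whose order we call $\beta$.

\medskip\noindent\emph{Step 4: an inequality valid for every $t>0$.}
Inequality~\eqref{eq:quad} requires $t\ge\ell D(z)$. We remove this restriction for test functions of the order alone. For $f\in C^1(\RR)$ with $f$ and $f'$ bounded, put
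\[
\Lambda f=\int\frac{f(\alpha)-\alpha f(1)-(1-\alpha)f(0)}{\kappa}\,d\lambda,
\]
where the integrand is extended by continuity to $\alpha=0,1,\pm\infty$. The form $\Lambda$ vanishes on constants and is continuous for the norm $\|f\|_\infty+\|f'\|_\infty$. Let $E$ be the Banach algebra of those $f$ for which $f$ and $f'$ vanish at infinity. We claim that
\begin{equation}\label{eq:all}
\Lambda(f^2)-2f(1)\Lambda f+s(t)(\Lambda f)^2\ge0\qquad\text{for all }f\in E\text{ and }t>0.
\end{equation}

Fix $t>0$ and choose $\eta>0$ with $2\eta\lambda(\Xi)\le t$. Take $\tau_1=\eta$, $\tau_2=-\eta$ and $\tau_3,\dots,\tau_J\in(-\eta,\eta)$. In step~2, use trivial blocks $z_j=(1,1)$ with weights
\[
q\propto(1,1,\delta,\dots,\delta),\qquad p_j\propto q_je^{\tau_j},\qquad \delta>0 .
\]
Then $|\log(p_j/q_j)|\le2\eta$, so $\xi(z)\le2\eta$ for all $\xi$ and $D(z)\le t$. Also $\pi_j^\xi\propto q_je^{\alpha\tau_j}$. For arbitrary real $\gamma_j$, let
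\[
f(\alpha)=\frac{\sum_{j\ge3}\gamma_je^{\alpha\tau_j}}{2\cosh(\eta\alpha)+\delta\sum_{j\ge3}e^{\alpha\tau_j}} .
\]
Then $f(\alpha)-f(1)=h(\pi^\xi)$ for an affine function $h$ with $h(p)=0$. Inequality~\eqref{eq:quad} with $\ell=1$ is exactly~\eqref{eq:all} for this $f$. As $\delta\to0$, these functions converge in $E$. So \eqref{eq:all} holds on the linear span of the functions $g_\tau(\alpha)=e^{\tau\alpha}/\cosh(\eta\alpha)$, $-\eta<\tau<\eta$.

It remains to see that this span is dense in $E$. Let $T$ be a continuous linear form vanishing on it, extended to complex-valued functions. The function $\tau\mapsto T(g_\tau)$ is holomorphic on $|\operatorname{Re}\tau|<\eta$ and vanishes for real $\tau$, hence identically. If $f$ is smooth with compact support, Fourier inversion for $f(\alpha)\cosh(\eta\alpha)$ gives $f=\int c(\omega)g_{i\omega}\,d\omega$ with $c$ rapidly decreasing. This integral converges in $E$, because $\|g_{i\omega}\|=O(1+|\omega|)$. Thus $Tf=0$. Such $f$ are dense in $E$, so $T=0$. This proves~\eqref{eq:all}.

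\medskip\noindent\emph{Step 5: the conditions on $a$ and $b$.}
Fix $t>0$ and write $s=s(t)$. Choose a smooth compactly supported function $\chi$, non-increasing on $[0,\infty)$, with $\chi(0)=1$ and $\chi'(0)<0$. Put
\[
f_1(\alpha)=\chi\Big(\frac{\alpha-1}\delta\Big),\qquad
f_0(\alpha)=\chi\Big(\frac{-\alpha}\delta\Big),\qquad
f_*(\alpha)=\chi\Big(\frac{\alpha-\beta}\delta\Big),
\]
the last only if $N=1$. For small $\delta>0$ their supports are disjoint.

The integrand of $\Lambda(f_1^2)$ equals $A(\alpha)$ for $\alpha\le0$, for $\alpha=\beta$ and for $\alpha=\infty$. It equals $A(\alpha)+f_1(\alpha)^2/\kappa$ for $1<\alpha<\infty$, and $2\chi'(0)/\delta-1$ at $\alpha=1$. Hence it decreases to $A(\alpha)$ almost everywhere as $\delta\downarrow0$. The case of $f_0$ is symmetric. By monotone convergence,
\[
\Lambda(f_1^2)\to a,\qquad\Lambda(f_0^2)\to b .
\]
If $N=1$, we also have $\Lambda(f_*^2)=\lambda(\{\xi_0\})/\kappa(\beta)<0$. There are three possibilities.

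\emph{Both $N=1$ and $b<0$.} For small $\delta$, choose a non-trivial combination $f$ of $f_*$ and $f_0$ with $\Lambda f=0$. Then $\Lambda(f^2)<0$, which contradicts~\eqref{eq:all}.

\emph{Exactly one of $N=1$ and $b<0$.} Let $g$ be $f_*$ or $f_0$ accordingly. For small $\delta$ we have $g(1)=0$ and $\Lambda(g^2)<0$. Applying~\eqref{eq:all} to $g$ gives $s>0$ and $\Lambda g\ne0$. Choose $c$ so that $f=f_1+cg$ satisfies $\Lambda f=1/s$. Then \eqref{eq:all} reads
\[
\Lambda(f_1^2)+c^2\Lambda(g^2)\ge\frac1s .
\]
Dropping the non-positive term and letting $\delta\to0$ gives $a\ge1/s>0$. So we are in case (II) or (III), and $s\ge1/a$.

\emph{Neither.} This is case (I), so $a\le0$. If $a=0$ or $s\ge0$, there is nothing to prove. Suppose $a<0$ and $s<0$. Since $sy^2-2y\le-1/s$ for all real $y$, applying \eqref{eq:all} to $f_1$ gives $\Lambda(f_1^2)\ge1/s$. Hence $1/s\le a<0$, that is, $s\ge1/a$.
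\end{proof}

For the examples below, let $W(\rho,\sigma)=\max\{w:\rho\ge w\sigma\}$ be the largest weight with which the estimate occurs in the true state. Then $-\log W=\widetilde D_\infty(\sigma\|\rho)$ has order $-\infty$.

\begin{cor}\label{cor}
The following statements hold on regular pairs, for $c,c'>0$.
\begin{enumerate}
\item Let $\xi$ be a R\'enyi divergence of order $\alpha$. If $\alpha<1$, then $e^{-c\xi}$ is a universal sub-martingale if and only if $c\ge1/A(\alpha)$. If $\alpha\ge1$, then $e^{c\xi}$ is a universal super-martingale if and only if $c\le1-1/\alpha$.
\item $F^cW^{c'}$ is a universal sub-martingale if and only if $c\ge c'$ and $c+c'\ge1$. Thus $\sqrt{FW}$ is one, although neither $\sqrt F$ nor $\sqrt W$ is.
\item A non-zero divergence is itself a universal super-martingale exactly in case (I). For instance, $c\widetilde D_1(\rho\|\sigma)+\widetilde D_2(\sigma\|\rho)$ is one if and only if $c\ge2$.
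\item No continuous strictly increasing function of any of the divergences
\[
\widetilde D_1(\rho\|\sigma)+\widetilde D_1(\sigma\|\rho),\qquad
\widetilde D_1(\rho\|\sigma)-\log F,\qquad
-\log F-2\log\tr{\sqrt\rho\sqrt\sigma}
\]
is a universal super-martingale.
\end{enumerate}
\end{cor}

\begin{proof}
In item~1, a unit point mass is in case (III) for $\alpha\le0$, in case (II) for $0<\alpha<1$, and in case (I) for $\alpha\ge1$, always with $a=A(\alpha)$. In item~2, $N=1$, $a=c+c'$ and $b=c-c'$. In item~3, $e_a^{-1}$ is concave exactly when $a<0$, and the example has $N=0$ and $b=c-2$. In item~4, the first divergence has $a=b=-\infty$, the second has $N=1$ and $a=-\infty$, and the third has $N=2$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

All the inequalities above concern a single step. They therefore apply when the Kraus operators are chosen from the past record, as in a feedback loop. The necessity proof of theorem~\ref{thm:main} uses only standard filters with two outcomes. For the functions of that theorem, grouping Kraus operators thus imposes no further condition, in contrast with theorem~\ref{thm:standard}.

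Regular pairs are the domain on which divergences of all orders are finite. There, relative entropy is in case (I), in agreement with~\cite{vp}. The example that closes~\cite{rouchon} does not conflict with this: its two supports are not nested, and its initial relative entropy is infinite.

For a single order $0<\alpha<1$, the sub-martingale property extends to arbitrary supports. Let $Q\ge0$ be defined on all pairs and non-decreasing under Kraus maps. Suppose that $Q([p,q;x_j])=\sum p_j^\alpha q_j^{1-\alpha}Q(x_j)$, zero weights being allowed. Examples are $\tr{\rho^\alpha\sigma^{1-\alpha}}$ and, for $\alpha=\frac12$, $\sqrt F$. H\"older's inequality, used as in~\cite{zy}, gives
\begin{equation}\label{eq:holder}
Q(x)\le\sum_\nu\big(p_\nu Q(x_\nu)^{1/\alpha}\big)^\alpha q_\nu^{1-\alpha}
\le\Big(\sum_\nu p_\nu Q(x_\nu)^{1/\alpha}\Big)^\alpha .
\end{equation}

Both necessity proofs use systems of arbitrarily large finite dimension. We have not classified the sub-martingales of a fixed dimension, nor those outside the two classes considered here.

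\end{document}
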